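# OPTIMAL ERROR RATES FOR CLUSTERING CORESETS FROM NOISY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well any algorithm can summarize a dataset $P\subset\mathbb R^d$ of $n$ points for $(k,z)$-CLUSTERING when every point is observed through independent noise of a known law. We consider two measures: the usual coreset error, and the approximation-ratio error, which evaluates on $P$ the optimal centers of the coreset. We determine their optimal worst-case values, with no limit on running time. The only assumption on $P$ is $\mathsf{OPT}\ge n$, which fixes the scale.

Fix $k\ge2$, $d$, $z\ge1$ and a noise variance $0<\sigma^2\le1$. Under Gaussian noise, the optimal coreset error is $\Theta((\log n)^{-1/2})$ and the optimal approximation-ratio error is $\Theta((\log n)^{-\min\{z,2\}/2})$. Thus the second measure squares the error for $k$-MEANS and gains nothing for $k$-MEDIAN. Under Laplace noise, for $z\le2$, the two rates are $n^{-1/(4d-1)}$ and $n^{-z/(4d+2z-3)}$ up to logarithmic factors.

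We also find the dependence on the dimension for $k$-MEANS under Gaussian noise. If $\sigma^2d\le1$ and $2^{A_0d}\sigma^{-2}\log n\le k\le n^c$, for absolute constants $A_0$ and $c$, the optimal approximation-ratio error is $\Theta(\sigma^2d^2/\log n)$.

## 1 INTRODUCTION

In $(k,z)$-CLUSTERING, one looks for a set $C$ of $k$ centers minimizing $\mathrm{cost}_z(P,C):=\sum_{p\in P}\mathrm{dist}^z(p,C)$. The cases $z=1$ and $z=2$ are $k$-MEDIAN and $k$-MEANS. A coreset is a small weighted set that can replace $P$ in this task (Har-Peled & Mazumdar, 2004). Measurement error and privacy mechanisms often leave only a noisy copy $\widehat P$ available, while the centers are still judged on $P$.

The paper *Coresets for Clustering with Noisy Data*, cited below as CCND, studies this setting. It argues that the usual error $\mathsf{Err}$ is too demanding under noise and introduces the approximation-ratio error $\mathsf{Err}_{\rm AR}$. Consider $k$-MEANS with noise variance $\theta$ per coordinate. For balanced, well-separated data and a suitable range of $n$, CCND obtains $\mathsf{Err}_{\rm AR}(\widehat P)=O(\theta kd/\mathsf{OPT})$. Huang et al. (2025) obtain this bound for cost-stable data with limited outliers. For arbitrary data, both papers give guarantees in terms of
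$$\frac{\theta nd}{\mathsf{OPT}}+\sqrt{\frac{\theta nd}{\mathsf{OPT}}},$$
which does not decay as more data of the same kind arrives. CCND asks what holds without structural assumptions, and whether its bound on $\mathsf{Err}_{\rm AR}$ for general $z$ can be improved.

There are two obstacles to finding the limit of such improvements. 1) A lower bound for $\widehat P$ says little about an algorithm that uses the noise law to correct the data. 2) Without separation, many points may lie near a boundary between clusters. The cost has a kink there, so uncertainty of size $h$ in the points can change it by order $h$.

**Our contributions.** We prove lower bounds for all algorithms and match them with upper bounds (Theorems 3.1 and 3.2). For fixed $k\ge2$, $d$, $z$ and $\sigma\in(0,1]$, and datasets with $\mathsf{OPT}\ge n$, the optimal errors are as follows.

| Noise on every point | $\mathsf{Err}$ | $\mathsf{Err}_{\rm AR}$ |
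|---|---|---|
| Gaussian, $z\ge1$ | $\Theta((\log n)^{-1/2})$ | $\Theta((\log n)^{-\min\{z,2\}/2})$ |
| Laplace, $1\le z\le2$ | $\widetilde\Theta(n^{-1/(4d-1)})$ | $\widetilde\Theta(n^{-z/(4d+2z-3)})$ |

The last column is the main result, and it has three consequences.

1. Structural assumptions are essential for the rate $O(\theta kd/\mathsf{OPT})=O(1/n)$. Without them, no algorithm beats order $1/\log n$ for 2-MEANS on a line under Gaussian noise.
2. The two measures are still separated without these assumptions. In the table, this happens exactly when $z>1$.
3. In the experiments of CCND, the error of coresets of $\widehat P$ depends mainly on the noise variance. The optimal error does not: at equal variance it can decay logarithmically or polynomially.

Theorem 3.3 treats $k$-MEANS under Gaussian noise, with $d=O(\log n)$ and sufficiently many centers. In its range, the term $\theta nd/\mathsf{OPT}$ can be reduced by a factor of order $d/\log n$, and no further.

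## 2 MODEL

**Error measures.** Datasets are multisets. A coreset is a finite set $S\subset\mathbb R^d$ with nonnegative weights. As in the definitions of CCND, it need not consist of observed points. For a weighted set $X$, let
$$r_X(C):=\frac{\mathrm{cost}_z(X,C)}{\min_{C'}\mathrm{cost}_z(X,C')},$$
with $0/0:=1$. For $\alpha\ge1$, define
$$\mathsf{Err}(S):=\sup_C\left|\frac{\mathrm{cost}_z(S,C)}{\mathrm{cost}_z(P,C)}-1\right|,\qquad \mathsf{Err}_{\rm AR}(S):=\sup_{C:\,r_S(C)\le\alpha}\frac{r_P(C)}{r_S(C)}-1 .$$

**Noise model.** We observe $\widehat p=p+\xi_p$ for every $p\in P$. All coordinates of all $\xi_p$ are independent, with mean $0$ and variance $\sigma^2$. They are either all Gaussian or all Laplace. This is noise model II of CCND and, up to scaling, its model I with $\theta=1$. We write $N$ for the density of $\xi_p$.

**Optimal errors.** Let $\mathsf{OPT}$ be the optimal cost of $P$. We choose the unit of length to be a known lower bound on $(\mathsf{OPT}/n)^{1/z}$, so that $\mathsf{OPT}\ge n$. For $k$-MEANS, the quantity $\theta nd/\mathsf{OPT}$ then corresponds to $\sigma^2d$.

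**Definition 2.1 (Optimal errors)** *An algorithm is any measurable, possibly randomized, rule that knows $k$, $z$ and $N$ and maps $\widehat P$ to a coreset $S$. Let $\mathsf{Err}^\star$ be the infimum of all $\varepsilon$ for which some algorithm achieves $\Pr[\mathsf{Err}(S)\le\varepsilon]\ge0.8$ on every $n$-point dataset in $\mathbb R^d$ with $\mathsf{OPT}\ge n$. Define $\mathsf{Err}^\star_{\rm AR}$ in the same way, with $\alpha=1$.*

The datasets may be unbalanced and of arbitrarily large diameter. Lower bounds for $\alpha=1$ hold for every $\alpha$.

Throughout, $q:=\min\{z,2\}$, logarithms are natural, and tildes hide powers of $\log n$. The *spectrum* of a function is the support of its Fourier transform.

## 3 THEORETICAL RESULTS

**Main result.** Under Gaussian noise, one optimal error is the $q$-th power of the other.

**Theorem 3.1 (Optimal errors under Gaussian noise)** *Fix $k\ge2$, $d\ge1$ and $z\ge1$. There is $c=c(z)>0$ such that, for all sufficiently large $n$ and all $n^{-c}\le\sigma\le1$,*
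$$\mathsf{Err}^\star=\Theta\left(\frac{\sigma}{\sqrt{\log n}}\right),\qquad \mathsf{Err}^\star_{\rm AR}=\Theta\left(\Big(\frac{\sigma}{\sqrt{\log n}}\Big)^{q}\right).$$
*The implied constants depend only on $k,d,z$. A single coreset attains both upper bounds.*

For $k$-MEANS with fixed $\sigma$ and $\varepsilon\to0$, a $(1+\varepsilon)$-approximation therefore needs $\exp(\Theta(1/\varepsilon))$ noisy points. An $\varepsilon$-coreset needs $\exp(\Theta(1/\varepsilon^2))$.

**Theorem 3.2 (Optimal errors under Laplace noise)** *Fix $k\ge2$, $d\ge1$, $z\in[1,2]$ and $\sigma\in(0,1]$. As $n\to\infty$,*
$$\mathsf{Err}^\star=\widetilde\Theta\big(n^{-1/(4d-1)}\big),\qquad \mathsf{Err}^\star_{\rm AR}=\widetilde\Theta\big(n^{-z/(4d+2z-3)}\big).$$
*The lower bounds lose no logarithmic factor.*

**Dependence on the dimension.** In the next theorem, all constants are absolute.

**Theorem 3.3 ($k$-MEANS with many centers)** *There are $c,A_0>0$ with the following property. Let $n$ be sufficiently large, $z=2$, and the noise Gaussian. Suppose $k\le n^c$, $d\le c\log n$ and $n^{-c}\le\sigma\le d^{-1/2}$. Then*
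$$\mathsf{Err}^\star_{\rm AR}=O(\sigma^2d^2/\log n).$$
*If also $k\ge2^{A_0d}\sigma^{-2}\log n$, then $\mathsf{Err}^\star_{\rm AR}=\Omega(\sigma^2d^2/\log n)$.*

In each theorem, the upper bound $\varepsilon$ is attained by a coreset of size $\mathrm{poly}(k/\varepsilon)$. The upper bounds on $\mathsf{Err}_{\rm AR}$ also hold for $\alpha=1+O(\varepsilon)$.

**Proof overview.** Deconvolution lets us estimate the cost of $P$ after smoothing at a scale $h$ below the noise level. Smoothing can change costs by order $h$. The following lemma shows that it harms the optimal centers only by order $h^q$.

**Lemma 3.4 (Smoothing)** *Suppose $\mathsf{OPT}\ge n$. Let $U$ be a symmetric random vector with $\mathbb E\|U\|^{z+1}\le h^{z+1}$, where $h\le1$. Put $F(C):=\mathrm{cost}_z(P,C)$ and $\overline F(C):=\mathbb E\,F(C+U)$. With constants depending only on $z$:*

1. *$\overline F(C)=\Theta(F(C))$ and $|\overline F(C)-F(C)|=O(h)F(C)$ for every $C$.*
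2. *If $\overline F(C)\le(1+\delta)\inf\overline F$ and $\delta\le1$, then $r_P(C)\le1+O(\delta+h^q)$.*

The proof translates all centers together and uses that no translate can cost less than $\mathsf{OPT}$.

For the lower bounds, we start from seven collinear atoms with two tied solutions. Fix a unit vector $v$ and a small constant $\eta=\eta(z)>0$. Let $\mu_0$ have the following masses.

| Location | $0$ | $\pm v$ | $\pm2v$ | $\pm3v$ |
|---|---|---|---|---|
| Mass at each location | $1+2^{z-1}\eta$ | $\eta$ | $1$ | $\eta$ |

Put $C^+:=\{-2v,v\}$ and $C^-:=-C^+$, and let $V_0$ be their common cost. The distance between two pairs of centers is the larger displacement under the better matching. Let $t(C)$ be the distance from $C$ to the nearer of $C^+$ and $C^-$.

**Lemma 3.5 (Two tied solutions)** *There is $\kappa=\kappa(z)>0$ such that every pair $C\subset\mathbb R^d$ satisfies*
$$\mathrm{cost}_z(\mu_0,C)\ge V_0+\kappa\min\{t(C),1\}^q .$$

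We break the tie by placing mass $m$ at distance about $h$ from the two cluster boundaries, in a pattern that the noise hides. This creates a cost gap of order $mh$. Moving the centers cannot close the gap when $m$ is a small multiple of $h^{q-1}$, which gives the error $h^q$. For Theorem 3.3, the noise instead hides the shift of a lattice. Full proofs are in Appendix B.

## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORK

In the settings above, $\mathsf{Err}_{\rm AR}$ has an advantage over $\mathsf{Err}$ on arbitrary data whenever $z>1$, and our lower bounds show how large that advantage can be.

The upper bounds require a known noise law, and we make no claim about their running time. We do not treat noise model I with $\theta<1$, where some points are observed exactly, or Laplace noise with $z>2$. It also remains to find the joint dependence on $k$ and $d$ outside the range of Theorem 3.3.

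## REFERENCES

- CCND. *Coresets for Clustering with Noisy Data.* Manuscript.
- P. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory*, 1998.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- M. Chichignoud and S. Loustau. Adaptive noisy clustering. arXiv:1306.2194, 2013.
- V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.
- J. Conway and N. Sloane. *Sphere Packings, Lattices and Groups.* Springer, 1999.
- J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 2013.
- J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.
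- S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.
- S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. *STOC*, 2004.
- J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.
- L. Huang, Z. Li, N. Vishnoi, R. Yang, and H. Zhao. Coresets for clustering under stochastic noise. arXiv:2510.23438, 2025.
- S. Loustau. Anisotropic oracle inequalities in noisy quantization. arXiv:1305.0630, 2013.
- M. Prabhu, C. Schwiegelshohn, and S. Shyam. Approximation preserving coresets. arXiv:2606.17316, 2026.
- J. Rousseau and C. Scricciolo. Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.*, 2024.
- L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

## A ADDITIONAL RELATED WORK

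**Coresets for clustering.** Without noise, the optimal size of Euclidean coresets is known up to logarithmic factors (Hu et al., 2026). Smaller summaries can preserve approximation guarantees (Prabhu et al., 2026). Our lower bounds hold whatever the size of the summary.

**Clustering with noise.** The closest statistical work is on noisy quantization. Loustau (2013) and Chichignoud & Loustau (2013) minimize a deconvolved $k$-MEANS cost, and our estimator follows that idea. Their fast rates assume a smooth density and a margin or regularity condition. Lemma 3.4 needs neither. It can be viewed as a quantitative relative of the fact that optimal quantizers put no mass on cell boundaries when $z>1$ (Graf & Luschgy, 2000). Nearly tied quantizers were used for lower bounds by Bartlett et al. (1998).

**Deconvolution.** Deconvolution kernels and high-frequency perturbations are classical tools (Stefanski & Carroll, 1990; Fan, 1991). Under Gaussian noise, the rate $(\log n)^{-1/2}$ appears in Wasserstein deconvolution under moment conditions (Dedecker & Michel, 2013) and in estimating an average of absolute values (Cai & Low, 2011). The rate for $\mathsf{Err}^\star$ in Theorem 3.1 is the one these results suggest. Rousseau & Scricciolo (2024) study Wasserstein deconvolution under Laplace-type noise. A Wasserstein bound, used directly, controls the approximation ratio only to first order. We know of no earlier matching bounds for $\mathsf{Err}^\star_{\rm AR}$.

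## B MISSING DETAILS IN SECTION 3

### B.1 PROOF OF LEMMA 3.4: SMOOTHING

Both $F$ and $\overline F$ are at least $\mathsf{OPT}\ge n$. By Minkowski's inequality, $|\overline F^{1/z}-F^{1/z}|\le hn^{1/z}$. This proves part 1.

For part 2, we use
$$\|x+u\|^z+\|x-u\|^z-2\|x\|^z\le O\big(\|u\|^z+\mathbf 1_{z>2}\|x\|^{z-2}\|u\|^2\big).$$
For $z\le2$, this follows from the parallelogram law and the concavity of $y\mapsto y^{z/2}$. For $z>2$, it follows from Taylor's theorem. Keeping each point assigned to its center in $C$ gives
$$F(C+u)+F(C-u)\le2F(C)+O\Big(n\|u\|^z+\mathbf 1_{z>2}\|u\|^2\sum_p\mathrm{dist}^{z-2}(p,C)\Big).\tag{1}$$
When $z>2$, the last sum is at most $n+F(C)\le2F(C)$. Take $C$ optimal and $u=U$. Since $U$ is symmetric,
$$\inf\overline F\le(1+O(h^q))\,\mathsf{OPT}.\tag{2}$$

Now let $C$ be arbitrary and apply (1) at $C+U$. We have $F(C+2U)\ge\mathsf{OPT}$ and $\mathrm{dist}(p,C+U)\le\mathrm{dist}(p,C)+\|U\|$. Hence
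$$F(C)+\mathsf{OPT}\le2F(C+U)+O(\|U\|^q+\|U\|^z)F(C).$$
Taking expectations,
$$F(C)-\mathsf{OPT}\le2\big(\overline F(C)-\mathsf{OPT}\big)+O(h^q)F(C).$$
For $C$ as in part 2, inequality (2) bounds the first term by $O(\delta+h^q)\mathsf{OPT}$. Part 1 gives $F(C)=O(\mathsf{OPT})$, which bounds the second. $\square$

### B.2 TWO FOURIER ESTIMATES

In this subsection, $N$ is Gaussian and $g$ is a standard Gaussian vector. Recall that $\mathbb E e^{\|g\|^2/4}=2^{d/2}$.

**Lemma B.1 (Low frequencies can be recovered)** *For every integer $J\ge2$ and every $T>0$, there is an even probability density $K$ with spectrum in $\{\|\omega\|\le T\}$ such that*
$$\int\|x\|^{4J}K(x)\,dx\le(Md/T)^{4J},$$
*where $M=M(J)\ge1$. It is continuous and is $O(\|x\|^{-d-1})$ at infinity. Moreover, $K=L*N$ for a real function $L$ with $\|L\|_1\le2^{d/2}e^{\sigma^2T^2}$.*

**Proof:** First let $T=2$. Put $y=1-\|\omega\|^2$, $a=d+4J$ and $\chi=y_+^a$. Let $\varphi$ be the inverse Fourier transform of $\chi$, normalized in $L^2$, and set $K=\varphi^2$. The decay follows from the smoothness of $\chi$. On the unit ball,
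$$\Delta y^b=4b(b-1)y^{b-2}-(2bd+4b(b-1))y^{b-1},\qquad \int y^{b-1}=\Big(1+\frac d{2b}\Big)\int y^b.$$
The first identity gives $|\Delta^J\chi|\le O_J(d^{2J})y_+^{a-2J}$. The second gives $\|y_+^{a-2J}\|_2=O_J(\|\chi\|_2)$. By Plancherel's theorem, the moment equals $\|\Delta^J\chi\|_2^2/\|\chi\|_2^2=O_J(d^{4J})$.

Rescale to obtain general $T$, so that $\varphi$ has spectrum in the ball of radius $T/2$. Then $\varphi$ is entire, and Plancherel's theorem gives
$$\|K(\cdot+iw)\|_1=\|\varphi(\cdot+iw)\|_2^2\le e^{T\|w\|}.$$
Define $L(x):=\mathbb E K(x+i\sigma g)$. Its Fourier transform is that of $K$ times $e^{\sigma^2\|\omega\|^2/2}$. So $L$ is real and $L*N=K$. Finally,
$$\|L\|_1\le\mathbb Ee^{\sigma T\|g\|}\le e^{\sigma^2T^2}\,\mathbb Ee^{\|g\|^2/4}.\qquad\square$$

**Lemma B.2 (High frequencies are hidden)** *Let $\zeta$ be a signed measure of finite total variation $\|\zeta\|$ whose Fourier transform vanishes on $\{\|\omega\|\le T\}$. Then*
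$$\|\zeta*N\|_1\le2^{1+d/4}e^{-\sigma^2T^2/8}\|\zeta\|.$$

**Proof:** Let $\varphi$ be the $L^2$ projection of $\sqrt N$ onto frequencies of norm at most $T/2$. Then $\zeta*\varphi^2=0$, and by Cauchy–Schwarz, $\|N-\varphi^2\|_1\le2\|\sqrt N-\varphi\|_2$. The squared Fourier transform of $\sqrt N$ is proportional to the density of $g/(2\sigma)$. Therefore
$$\|\sqrt N-\varphi\|_2^2=\Pr[\|g\|>\sigma T]\le2^{d/2}e^{-\sigma^2T^2/4}.\qquad\square$$

### B.3 UPPER BOUNDS IN THEOREMS 3.1–3.3

For each noise law, we will choose an accuracy $\varepsilon$, a density $K$, and a function $L$ with $L*N=K$. A vector $U\sim K$ will satisfy the hypothesis of Lemma 3.4. Put $B:=d\log^2n$ and $\rho:=B^{z+1}/\varepsilon$. Our choices will ensure $\rho^z\le n$ and $\|L\|_1\le n$.

Split the cost of a point into
$$f_C(x):=\min\{\mathrm{dist}(x,C),\rho\}^z,\qquad g_C(x):=\mathrm{dist}^z(x,C)-f_C(x).$$
We deconvolve only the bounded part, and estimate $\overline F(C)$ by
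$$\widehat F(C):=\sum_{p\in P}\big[(L*f_C)(\widehat p)+g_C(\widehat p)\big].$$
With probability $1-n^{-\omega(1)}$, all noise vectors have norm at most $B$. We work on this event.

**1. The unbounded part.** If $g_C(p+u)\ne g_C(p)$, then $\mathrm{dist}(p,C)+\|u\|\ge\rho$. By the mean value theorem,
$$|g_C(p+u)-g_C(p)|\le\frac{z\|u\|}{\rho}\big(\mathrm{dist}(p,C)+\|u\|\big)^z .$$
Apply this with $u=\xi_p$ and with $u=U$, and use $n\le F(C)$. Since $\mathbb E(L*f_C)(\widehat p)=\mathbb Ef_C(p+U)$, we obtain
$$|\widehat F(C)-\overline F(C)|\le|Z(C)|+O(\varepsilon)F(C),\tag{3}$$
where
$$Z(C):=\sum_p\big[(L*f_C)(\widehat p)-\mathbb E(L*f_C)(\widehat p)\big].$$

**2. A finite family of center sets.** Given $C$, delete the centers at distance more than $\rho+B+1$ from $P$. Round the others to a fixed $n^{-10}$-net of the $(\rho+B+1)$-neighborhood of $P$. We use the convention $f_\emptyset\equiv\rho^z$. The resulting sets form a family $\mathcal N$ with $\log|\mathcal N|=O(kd\log n)$.

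Within distance $B+1$ of $P$, this operation changes $f_C$ by $O(n^{-9})$. The event $\|\xi_p\|>B$ contributes only $n^{-\omega(1)}$ to the expectations below.

**3. Gaussian noise.** Assume $k\le n^c$, $d\le c\log n$ and $\sigma\ge n^{-c}$. Take $T=\sqrt{\log n}/(4\sigma)$, and take $K,L$ from Lemma B.1 with $4J\ge z+1$. Set $h=Md/T$ and $\varepsilon=h^q$. Then $\varepsilon\ge n^{-3c}$ for large $n$. In Theorem 3.1, $h\to0$. In Theorem 3.3, $h=O(\sqrt c)$, which is small.

Hoeffding's inequality and a union bound over $\mathcal N$ give, with probability $0.99$,
$$\sup_C\Big|\sum_p\big[f_C(\widehat p)-\mathbb Ef_C(\widehat p)\big]\Big|=O\big(\rho^z\sqrt{nkd\log n}\big).$$
Translates of center sets are center sets. Integrating against $L$, whose norm is at most $2^{d/2}n^{1/16}$, gives
$$\sup_C|Z(C)|\le n^{9/16+O(c)}\le\varepsilon n$$
when $c=c(z)$ is small enough.

**4. Laplace noise.** Here $z\le2$, and constants may depend on $k,d,z,\sigma$. Let $s=1$ for $\mathsf{Err}$ and $s=z$ for $\mathsf{Err}_{\rm AR}$. Set
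$$h=n^{-1/(4d+2s-3)},\qquad\varepsilon=h^s,\qquad \mathcal D:=\prod_{j=1}^d\Big(1-\frac{\sigma^2}2\partial_j^2\Big).$$
Taking Fourier transforms shows that $(\mathcal Du)*N=u$ for every smooth, compactly supported $u$.

Let $K$ be a fixed smooth even density supported in the unit ball, rescaled to radius $h$. Let $L=\mathcal DK$. Then $L$ is supported in the same ball, $\int L=1$, and $\|L\|_1=O(h^{-2d})$. By step 2, it suffices to bound $Z(C)$ for $C\in\mathcal N$.

Fix such a $C$ and put
$$\lambda_p:=(B+\min\{\mathrm{dist}(p,C),\rho\})^{z-1},\qquad X_p:=\big[(L*f_C)(\widehat p)-f_C(p)\big]\mathbf 1_{\|\xi_p\|\le B}.$$
The function $f_C$ is $O(\lambda_p)$-Lipschitz within distance $B+1$ of $p$. Hence
$$|X_p|=\widetilde O(\lambda_ph^{1-2d}).\tag{4}$$

Call $\widehat p$ *exceptional* if it lies within $2h$ of a center, of the bisector of two centers, or of a sphere of radius $\rho$ around a center. The exceptional points within distance $B$ of $p$ have volume $\widetilde O(h)$. Since $N$ is bounded, they contribute $\widetilde O(\lambda_p^2h^{3-4d})$ to $\mathbb EX_p^2$.

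Otherwise, on the ball of radius $h$ around $\widehat p$, the function $f_C$ is constant or equals $\|x-c\|^z$ for one center $c$. The derivatives of $\|x\|^z$ of orders $2,\dots,2d$ are $O(1+\|x\|^{1-2d})$. Moving $\mathcal D$ onto $f_C$ gives
$$|X_p|=O\Big(B\lambda_p+\sum_{c\in C}\|\widehat p-c\|^{1-2d}\Big).$$
Also $\int_{\|x\|\ge2h}\|x\|^{2-4d}dx=O(h^{2-3d})=O(h^{3-4d})$. Altogether,
$$\mathbb EX_p^2=\widetilde O(\lambda_p^2h^{3-4d}).\tag{5}$$

As $2z-2\le z$, we have $\sum_p\lambda_p^2=\widetilde O(n+\sum_pf_C(p))$. Step 2 changes this last sum negligibly. Apply Bernstein's inequality with (4) and (5), and take a union bound over $\mathcal N$. With probability $0.99$, every center set $C$ satisfies
$$\frac{|Z(C)|}{F(C)}=\widetilde O\Big(\sqrt{\frac{h^{3-4d}}n}+\frac{h^{1-2d}\varepsilon^{1-z}}n\Big)=\widetilde O\big(h^s+h^{s+2d-2+s(2-z)}\big)=\widetilde O(\varepsilon).$$

**5. From the estimate to a coreset.** By (3) and Lemma 3.4, $|\widehat F-\overline F|\le\varepsilon'\overline F$ for all center sets. Here $\varepsilon'$ is a known quantity, equal to $O(\varepsilon)$ in step 3 and $\widetilde O(\varepsilon)$ in step 4.

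The function $\overline F\ge n$ is the clustering cost of the measure $\sum_pK(\cdot-p)$, which has a finite $z$-th moment. By Minkowski's inequality, a fine enough finite discretization of this measure has cost $(1\pm\varepsilon')\overline F$ for all center sets. Its points and weights can be taken rational.

The algorithm returns the first rational weighted set $S$, in a fixed enumeration, such that $\mathrm{cost}_z(S,C)\in(1\pm3\varepsilon')\widehat F(C)$ for all $C$. The discretization shows that one exists on our event. If none exists, the output is arbitrary. Thus
$$\mathrm{cost}_z(S,C)\in(1\pm O(\varepsilon'))\overline F(C)\quad\text{for all }C.$$
For fixed $z$, every weighted Euclidean set has an $\varepsilon'$-coreset of size $\mathrm{poly}(k/\varepsilon')$ (Cohen-Addad et al., 2021). Replacing $S$ by one preserves this property. For $\alpha$ close to $1$, Lemma 3.4 now gives
$$\mathsf{Err}(S)=O(h+\varepsilon'),\qquad\mathsf{Err}_{\rm AR}(S)=O(h^q+\varepsilon'+\alpha-1).$$
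Substituting the choices of $h$ proves all the upper bounds. For Gaussian noise, $h=O(d\sigma/\sqrt{\log n})$ and the constants depend only on $z$, as Theorem 3.3 requires. $\square$

### B.4 PROOF OF LEMMA 3.5: TWO TIED SOLUTIONS

Identify $jv$ with $j$. Any pair of centers splits the seven atoms into an initial and a final segment. We bound the cost of each split when each segment is served by its own center. By symmetry, there are three cases. Note that $2\le V_0\le2+O(\eta)$.

**Case 1: the split $\{-3,-2,-1\}$, $\{0,1,2,3\}$.** The proposed centers $-2$ and $1$ are atoms. In each segment, the cost of the other atoms is convex, and is smooth near the proposed center. Its gradient there vanishes. On the left this holds by symmetry, and on the right because $(1+2^{z-1}\eta)-1-2^{z-1}\eta=0$.

For $z\le2$, moving a center by $t$ therefore adds at least $\eta t^z$, from the atom under it. For $z>2$, the cost of the other atoms has a positive definite Hessian at the center. By convexity, the move then adds $\Omega(\min\{t,1\}^2)$.

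**Case 2: the split $\{-3,-2\}$, $\{-1,0,1,2,3\}$.** For $z>1$, the optimal centers of this split tend to $-2$ and $1$ as $\eta\to0$. So for small $\eta$, moving the atom $-1$ to the left segment strictly lowers the cost. By Case 1, the minimum exceeds $V_0$. For $z=1$, the minimum is $2+6\eta$, while $V_0=2+5\eta$.

**Case 3: one segment contains $-2$, $0$ and $2$.** The cost is at least $2^{z+1}>V_0$.

The gaps in Cases 2 and 3 are positive constants, so a small enough $\kappa$ works. $\square$

### B.5 LOWER BOUNDS IN THEOREMS 3.1 AND 3.2

It suffices to prove the bounds for datasets with $\mathsf{OPT}\ge n/4$. Indeed, dilating an instance with noise level $\sigma/4$ by a factor of $4$ gives an instance with noise level $\sigma$ and $\mathsf{OPT}\ge n$.

Define the odd function
$$\psi(x):=\mathrm{dist}^z(x,C^-)-\mathrm{dist}^z(x,C^+).$$
Let $s=1$ for $\mathsf{Err}$ and $s=q$ for $\mathsf{Err}_{\rm AR}$. For a small $h$ with $h^s\ge n^{-0.45}$, we will construct an odd signed measure $\zeta$ satisfying
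$$\int(1+\|x\|)^{2z}\,d|\zeta|=O(1),\qquad\Gamma:=\int\psi\,d\zeta=\Theta(h),\qquad \Gamma>0.\tag{6}$$
Put $m:=ah^{s-1}$, where $a>0$ is a small constant, and define
$$\mu_\pm:=\mu_0+m(|\zeta|\pm\zeta).$$
These are nonnegative measures, and each is the reflection of the other. Their common total mass is $W\le4$.

**Claim B.3 (Reduction to testing)** *Suppose (6) holds. Suppose also that the laws of $n$ independent noisy draws from $\mu_+/W$ and from $\mu_-/W$ are within total variation distance $1/2$. Then the optimal error for the chosen measure is $\Omega(h^s)$.*

**Proof:** Let $G(C):=\mathrm{cost}_z(|\zeta|+\zeta,C)\ge0$. Since $\psi$ is odd and $|\zeta|$ is even, $G(C^-)-G(C^+)=\Gamma$. Thus
$$\mathrm{cost}_z(\mu_+,C^-)-\mathrm{cost}_z(\mu_+,C^+)=m\Gamma.\tag{7}$$

Now suppose $s=q$. We show that every pair $C$ at least as close to $C^-$ as to $C^+$ satisfies
$$\mathrm{cost}_z(\mu_+,C)-\mathrm{cost}_z(\mu_+,C^+)\ge m\Gamma/2.\tag{8}$$
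Write $t=t(C)$. If $t\ge1$, Lemma 3.5 bounds the left side below by $\kappa-O(m)$, which suffices for small $a$.

If $t<1$, then $|G(C)-G(C^-)|\le At$ for a constant $A$, by the moment bound in (6). The left side of (8) is then at least $m\Gamma+\kappa t^q-Amt$. When $t\le\Gamma/(2A)$, this is at least $m\Gamma/2$. When $t>\Gamma/(2A)$, we have $\kappa t^{q-1}\ge Am$ for small $a$, so it is at least $m\Gamma$. This proves (8). The reflected statements hold for $\mu_-$.

To obtain a dataset, draw $n'=n-k+2$ independent points from $\mu_\pm/W$. Record which component of $\mu_\pm$ produced each point, and scale costs by $W/n'$. The argument above uses only ten numbers:

- the seven masses of $\mu_0$;
- the integrals of $\mathrm{dist}^z(x,C^+)$, $\mathrm{dist}^z(x,C^-)$ and $(1+\|x\|)^z$ against the added component.

By (6) and Chebyshev's inequality, with probability $0.99$ their empirical versions are all within $O(n^{-1/2})$ of their means. Then (7), and (8) when $s=q$, hold for the sample up to an error $O(n^{-1/2})=o(m\Gamma)$. Also, the unscaled optimal two-center cost lies between $n/4$ and $O(n)$, and all sample points have norm $O(n)$.

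Add $k-2$ fixed points at distance at least $n^2$ from each other and from the origin. A solution of cost $O(n)$ must place a center near each of them, and those centers serve no sample point. Deleting them leaves a pair that serves the sample.

Suppose an algorithm has error at most a small constant times $m\Gamma$, with probability $0.8$. We use its output $S$ to guess the sign.

- For $\mathsf{Err}$, compare the costs on $S$ of $C^+$ and $C^-$, each extended by the added points. By (7), the cheaper one gives the sign.
- For $\mathsf{Err}_{\rm AR}$, take an optimal center set of $S$ and reduce it to a pair. By (8), the nearer of $C^+$ and $C^-$ gives the sign.

Under each sign, the guess is correct with probability at least $0.79$. This forces total variation distance at least $0.58$, a contradiction. $\square$

**1. Gaussian noise.** Take $v=e_1$ and $h=\sigma/(4\sqrt{\log n})$. For small $c$, we have $h^s\ge n^{-0.45}$.

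Let $\zeta_0$ be a nonzero even Schwartz function on $\mathbb R$ whose Fourier transform is nonpositive and supported in $1\le|\omega|\le2$. Then $\int\zeta_0=\int y\zeta_0=0$. The identity
$$|y|=\frac1\pi\int_{\mathbb R}\frac{1-\cos\omega y}{\omega^2}\,d\omega$$
shows that $\int|y|\zeta_0(y)\,dy>0$. Let $\zeta$ be the measure on the first axis with density
$$\frac1h\Big[\zeta_0\Big(\frac{x+1/2}h\Big)-\zeta_0\Big(\frac{x-1/2}h\Big)\Big].$$

The boundary between the centers of $C^+$ is at $-1/2$. For some constants $a_0,a_1$ and all real $y$,
$$\psi(-1/2+y)=a_0+a_1y+z(3/2)^{z-1}|y|+O(y^2+|y|^{z+2}).$$
Hence $\Gamma=2\int\psi(-1/2+hy)\zeta_0(y)\,dy$ is positive and of order $h$. The moment bound in (6) holds because $\zeta_0$ is a Schwartz function.

Only the first observed coordinate depends on the sign. Apply Lemma B.2 in dimension one with $T=1/h$. The total variation distance for one draw is $O(e^{-\sigma^2/(8h^2)})=O(n^{-2})$, so for $n$ draws it is $O(1/n)$. Claim B.3 completes the proof of Theorem 3.1.

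**2. Laplace noise.** Take $v=(1,\dots,1)/\sqrt d$ and $h=n^{-1/(4d+2s-3)}$. Then $h^s\ge n^{-2/5}$. Write $x=(y-1/2)v+x'$ with $x'\perp v$.

Choose a smooth function $V$ supported in $[-1,1]$ with $V^{(2d-2)}(0)\ne0$. Choose a smooth probability density $H$ supported in the unit ball of $v^\perp$, with $H=1$ if $d=1$. Put
$$u_0(x):=h^{2d-1}V(y/h)H(x'),\qquad u(x):=u_0(x)-u_0(-x),\qquad\zeta:=\mathcal Du .$$
Each $\partial_j$ is $d^{-1/2}\partial_y$ plus a derivative in $x'$. Therefore
$$\mathcal Du_0=h^{-1}\Big(-\frac{\sigma^2}{2d}\Big)^dV^{(2d)}(y/h)H(x')+O(1)$$
on its support, which is bounded and has volume $O(h)$. This proves the moment bound in (6).

On the same support,
$$\psi=a_0(x')+a_1(x')y+b(x')|y|+O(h^2),\qquad b(x')=\frac{3z}2\Big(\frac94+\|x'\|^2\Big)^{z/2-1}>0,$$
where $a_0$ and $a_1$ are smooth. Integration by parts gives
$$\int(a_0+a_1y)\,\mathcal Du_0=O(\|u_0\|_1)=O(h^{2d}).$$
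Also $\int|y|V^{(2d)}(y)\,dy=2V^{(2d-2)}(0)$. It follows that
$$\Gamma=2\int\psi\,\mathcal Du_0=4h\Big(-\frac{\sigma^2}{2d}\Big)^dV^{(2d-2)}(0)\int bH+O(h^2).$$
Changing the sign of $V$ if necessary gives (6).

The densities of one noisy draw under the two signs differ by exactly $2mu/W$. On the support of $u$, both are bounded below by a positive constant, because $\mu_0$ has an atom at the origin. Their $\chi^2$ divergence is therefore
$$O\big(m^2\|u\|_2^2\big)=O\big(a^2h^{2s-2}h^{4d-1}\big)=O(a^2/n).$$
Relative entropy is at most $\chi^2$ and adds over independent draws. By Pinsker's inequality, the total variation distance for $n$ draws is $O(a)\le1/2$. Claim B.3 completes the proof of Theorem 3.2. $\square$

### B.6 LOWER BOUND IN THEOREM 3.3

Set $T=5\sqrt{\log n}/\sigma$ and $\ell=d/T\le1$. Take $K$ and $M$ from Lemma B.1 with $J=2$. Write $B_r$ for the ball of radius $r$ around the origin. Fourier inversion and the bound $\mathrm{vol}(B_1)\le(2\pi e/d)^{d/2}$ give
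$$\sup K\le\frac{\mathrm{vol}(B_T)}{(2\pi)^d},\qquad\frac{\mathrm{vol}(B_r)\,\mathrm{vol}(B_T)}{(2\pi)^d}\le(er/\ell)^d.\tag{9}$$

**1. A hidden lattice shift.** Every dimension has a lattice sphere packing of density at least $2^{-d}$ (Minkowski–Hlawka; see Conway & Sloane, 1999). So there is a lattice $\Lambda^*$ with minimum distance $2T$ and covolume at most $2^d\mathrm{vol}(B_T)$. Let
$$\Lambda:=\{x:\langle x,\omega\rangle\in2\pi\mathbb Z\text{ for all }\omega\in\Lambda^*\}.$$
For $u$ uniform in $\mathbb R^d/\Lambda$, define
$$\mu_u:=\mathrm{covol}(\Lambda)\sum_{x\in\Lambda+u}K(x)\delta_x .$$
Then $\mathbb E_u\mu_u$ has density $K$. By Poisson summation, $\mu_u$ and $K$ have the same Fourier transform on $B_T$. In particular, $\mu_u$ is a probability measure. Lemma B.2 gives
$$\|\mu_u*N-K*N\|_1=O(n^{-2})\quad\text{for every }u.\tag{10}$$

**2. The dataset.** Let $A$ be a large absolute constant, and put
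$$k_0:=\lceil100(2eA)^d\rceil+1\le(600A)^d,\qquad k_1:=k-k_0,\qquad r:=\frac{\ell}{10^6A}.$$
For large enough $A_0$, the hypothesis on $k$ gives $k_0/k_1\le r^2/300$.

Choose $b_1,\dots,b_{k_1}$ at distance at least $n^2$ from each other and from the origin. Place $m_0:=\lfloor n/(4k_1)\rfloor$ points at each of $b_j\pm3e_1$. Draw the remaining $n_0\ge n/2$ points independently from $\mu_u$, and call them the *sample*.

Let $Z_u:=(\Lambda+u)\cap B_{A\ell}$. By (9), $\mathbb E|Z_u|\le(2eA)^d$. The expected sum of $\|p\|^2$ over sample points outside $B_{A\ell}$ is at most $nM^8\ell^2/A^6$. So for large $A$, with probability at least $0.98$, we have $|Z_u|\le k_0-1$ and this sum is at most $nr^2/100$. On this event, the centers $Z_u\cup\{0,b_1,\dots,b_{k_1}\}$ show that
$$\mathsf{OPT}\le18m_0k_1+nr^2/100\le5n.\tag{11}$$

Any solution of cost $O(n)$ has a center within $n^2/4$ of each $b_j$. At most $k_0$ of the $b_j$ have a second such center. Hence the points near the $b_j$ cost at least
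$$18m_0(k_1-k_0)\ge n.\tag{12}$$
In particular, $\mathsf{OPT}\ge n$.

**3. No algorithm finds the shift.** Let $C$ be an optimal center set of the algorithm's coreset. If every $b_j$ has a center within $n^2/4$, delete one such center for each $j$, and call the remaining $k_0$ centers $C_0$. Otherwise put $C_0=\emptyset$. In that case, on the event of step 2, $r_P(C)\ge2$ and the desired bound already holds.

Let $Q$ be the set of points that lie outside $B_{A\ell}$ or within distance $r$ of $C_0$. For every $C_0$, (9) gives
$$\int_QK\le(M/A)^8+k_0(er/\ell)^d\le0.004.$$
Suppose first that the noisy sample is drawn from $K*N$, independently of $u$. Then $\mathbb E\mu_u(Q)\le0.004$, so $\mu_u(Q)\le1/2$ with probability at least $0.99$. By (10), this probability changes by $O(1/n)$ in the true experiment.

Given $u$ with $|Z_u|\le k_0$, the empirical masses of the atoms in $Z_u$ have expected total absolute error at most $\sqrt{k_0/n_0}=o(1)$. This controls all subsets of $Z_u$ at once.

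Hence, with probability at least $0.9$, the event of step 2 holds and at least $n_0/4\ge n/8$ sample points are farther than $r$ from $C_0$. If every $b_j$ has a nearby center, (11) and (12) then give
$$\mathrm{cost}_2(P,C)-\mathsf{OPT}\ge\frac{nr^2}8-\frac{nr^2}{100}-\frac{9nk_0}{2k_1}\ge\frac{nr^2}{10}.$$
So in either case,
$$r_P(C)-1\ge r^2/50=\Omega(\sigma^2d^2/\log n).$$
By averaging, some fixed dataset with $\mathsf{OPT}\ge n$ forces this error with probability at least $0.9$. This completes the proof of Theorem 3.3. $\square$
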